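\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{\Large\bfseries On the exact partial conditioning of the indefinite least squares problem under finite spectral norm perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}\medskip

The partial condition number of the indefinite least squares problem describes the error in a linear function $L^Tx$ of the solution to first order only. In this paper, we determine the largest error exactly when the weighted perturbation of $[A,b]$ has spectral norm at most $\eps$. The result holds for every $\eps$ below the distance to ill-posedness, every $L\in\R^{n\times k}$ and every norm on $\R^k$. It expresses the error as a maximum over an explicitly described set of symmetric matrices of order $k+1$, so that three real unknowns suffice for one component of the solution. The proof rests on an inertia theorem for norm-bounded perturbations, which extends Petersen's lemma. For $k=1$ we also give a closed two-parameter upper bound. Its minimum is exact below an explicit radius, provided that the residual is nonzero and $b$ is perturbed. For the Frobenius norm we obtain two-sided bounds whose leading term is the partial condition number of Li and Wang. An example shows that this leading term alone can be too small by an unbounded factor, even when $\eps$ is a vanishing fraction of the distance to ill-posedness.

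\medskip
\noindent{\em AMS classification:} 65F20, 65F35, 15A12, 15A42, 15A60

\medskip
\noindent{\em Keywords:} Indefinite least squares problem; Partial condition number; Finite perturbation; Inertia; Distance to ill-posedness

\section{Introduction}\label{sec.1}

Let $A\in\R^{m\times n}$, $b\in\R^m$ and $J=\diag(I_p,-I_q)$ with $p+q=m$. We consider the indefinite least squares (ILS) problem
\begin{equation}\label{ils}
{\rm ILS:}\quad \min_{x\in\R^n}(b-Ax)^TJ(b-Ax).
\end{equation}
The matrix $M=A^TJA$ is always taken to be positive definite. The minimizer is then $x=x(A,b)=M^{-1}A^TJb$, and its residual is $r=b-Ax$. The case $q=0$ is the linear least squares (LLS) problem.

The problem goes back to Chandrasekaran et al.\ \cite{CGS}. Bojanczyk et al.\ \cite{BHP} gave a first-order perturbation bound, and Grcar \cite{Grcar1} showed that this bound can be an arbitrarily large overestimate. Li and Wang \cite{LW} studied the condition number of $L^Tx$ for a fixed $L\in\R^{n\times k}$, called the partial condition number; the LLS case had been treated in \cite{ABG}. They expressed it, for general norms and weights, as an induced norm of the derivative \cite[Theorem 3.1]{LW}. When the data are measured by $\|[\Delta A/\Psi,\Delta b/\beta]\|_F$ and $L^Tx$ by the Euclidean norm, they found the closed form \cite[Theorem 3.2]{LW}
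\begin{equation}\label{LW}
\kappa_{2ILS}=\left\|L^TM^{-1}\left(\Psi^2\|r\|_2^2I_n+(\Psi^2\|x\|_2^2+\beta^2)A^TA-\Psi^2(xr^TA+A^Trx^T)\right)M^{-1}L\right\|_2^{1/2}.
\end{equation}
Afterwards, Wang et al.\ \cite{WLY} added equality constraints and gave a more compact factored form of \eqref{LW}. Diao and Zhou \cite{DZ} treated the mixed and componentwise numbers by duality and estimated the backward error. Samar and Shahkoor \cite{SS} considered the associated generalized inverse.

All these condition numbers are limits as the perturbation tends to zero. They do not give the error caused by a perturbation of a prescribed size. For the LLS problem, upper bounds for finite perturbations are classical \cite{Wedin}, and Grcar \cite{Grcar2} discusses the first-order theory in the spectral norm. Robust least squares \cite{CGGS,EL} does use finite perturbations, but it concerns the worst residual of a fixed vector rather than the movement of the minimizer. We have not found in the literature the exact largest error of $L^Tx$ for given data and a given radius.

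In this paper, we replace the first-order statement by an exact one. Let $\omega(\eps)$ be the largest error of $L^Tx$ subject to $\|[\Delta A/\Psi,\Delta b/\beta]\|_2\le\eps$. Theorem \ref{thm.main} determines $\omega(\eps)$ for all $\eps$ below the distance to ill-posedness, with no genericity assumption on the data. The idea is to follow $L^Tx$ together with the optimal value of \eqref{ils} and the matrix $L^TM^{-1}L$. These form a symmetric matrix of order $k+1$. Its attainable values are characterized by comparison with one explicit curve of regularized problems.

The exact result is for the spectral norm of the joint perturbation, and the maximization in it need not be convex. For the Frobenius norm we prove two-sided bounds rather than an exact value. Componentwise perturbations are not treated.

Section \ref{sec.2} contains the definitions and the inertia theorem. The main result is proved in Section \ref{sec.3}. Section \ref{sec.4} relates it to \eqref{LW}, and Section \ref{sec.5} derives the two-parameter expression. Two examples are worked out in Section \ref{sec.6}, and Section \ref{sec.7} concludes.

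\section{Preliminaries}\label{sec.2}

Fix weights $\Psi>0$ and $\beta\ge0$, and a norm $\|\cdot\|_\nu$ on $\R^k$. For $\Delta=[\Delta_1,\Delta_2]\in\R^{m\times(n+1)}$ with $\Delta_2\in\R^m$, put
\[
\wt A=A+\Psi\Delta_1,\qquad \wt b=b+\beta\Delta_2,\qquad \wt M=\wt A^TJ\wt A .
\]
Thus $\beta=0$ means that $b$ is exact.

\begin{definition}\label{def}
The distance to ill-posedness is
\[
\rho=\min\{\|\Delta\|_2:\ \wt M\text{ is not positive definite}\}.
\]
For $0<\eps<\rho$, the largest partial error at radius $\eps$ is
\[
\omega(\eps)=\max_{\|\Delta\|_2\le\eps}\left\|L^Tx(\wt A,\wt b)-L^Tx\right\|_\nu ,
\]
and $\omega(\eps)/\eps$ is called the finite partial condition number. The same maximum taken over $\|\Delta\|_F\le\eps$ is denoted by $\omega_F(\eps)$.
\end{definition}

\begin{remark}{\rm
As $\eps\to0$, the ratio $\omega(\eps)/\eps$ tends to the partial unified condition number of \cite{LW} for the spectral norm on the data. The output weight $\xi$ of \cite{LW} is absorbed in $\|\cdot\|_\nu$.}
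\end{remark}

For a symmetric matrix $B$, let $n_+(B)$ and $n_-(B)$ be the numbers of its positive and negative eigenvalues. We write $B\succeq C$ ($B\succ C$) if $B-C$ is positive semidefinite (definite). If $B\succeq C$, then $n_-(B)\le n_-(C)$ and $n_+(C)\le n_+(B)$. An upper bound on $n_+$ or $n_-$ passes to limits, and to restrictions of the quadratic form to subspaces. For nonsingular symmetric $K$, Haynsworth's formula \cite{Hay} states that
\begin{equation}\label{hay}
n_\pm\left(\begin{bmatrix}K&F\\F^T&Z\end{bmatrix}\right)=n_\pm(K)+n_\pm(Z-F^TK^{-1}F).
\end{equation}

Given real matrices $P$ and $Q$ with $N$ rows and a number $\eps\ge0$, we set
\begin{equation}\label{E}
E(\Delta)=P\Delta Q^T+Q\Delta^TP^T,\qquad E_s=sPP^T+\frac{\eps^2}{s}QQ^T\quad(s\ne0).
\end{equation}
The following theorem is our main tool.

\begin{theorem}[\bf Inertia]\label{thm.inertia}
Let $B$ be real symmetric of order $N$, and let $i,j\ge0$ be integers. The following are equivalent.
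\begin{enumerate}
\item[\rm(i)] There is a real $\Delta$ with $\|\Delta\|_2\le\eps$, $n_-(B+E(\Delta))\le i$ and $n_+(B+E(\Delta))\le j$.
\item[\rm(ii)] $n_-(B+E_s)\le i$ for all $s>0$, and $n_+(B+E_s)\le j$ for all $s<0$.
\end{enumerate}
\end{theorem}
\emph{Proof}. If $\|\Delta\|_2\le\eps$, then
\[
s\,(E_s-E(\Delta))=(sP-Q\Delta^T)(sP-Q\Delta^T)^T+Q(\eps^2I-\Delta^T\Delta)Q^T\succeq0 .
\]
Hence (i) implies (ii). We prove the converse by induction on $N$, for all $B,P,Q,\eps,i,j$ at once. There is nothing to prove for $N=0$. Let $N\ge1$, assume (ii), and write $B_s=B+E_s$.

\emph{Step 1: two reductions.} For $\delta>0$, replace $P$ and $Q$ by $[P,\delta I_N]$ and $[Q,\delta I_N]$. This adds $\delta^2(s+\eps^2/s)I_N$ to $B_s$, so (ii) is preserved. Suppose that (i) holds for these enlarged matrices for every $\delta$. The leading blocks of the corresponding perturbations have norm at most $\eps$, and the other blocks contribute $O(\delta)$. Any limit point of the leading blocks as $\delta\to0$ therefore satisfies (i) for $P$ and $Q$. So we may assume that $PP^T\succ0$ and $QQ^T\succ0$.

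Next, the set of radii for which (ii) holds is closed. We may therefore replace $\eps$ by the least such radius. If this is zero, letting $s\to0$ from both sides shows that $\Delta=0$ satisfies (i). Assume from now on that it is positive.

\emph{Step 2: a balanced null vector.} Take positive numbers $\eps_l<\eps$ tending to $\eps$. By minimality, (ii) fails for $\eps_l$ at some $s_l$. After passing to a subsequence and, if necessary, replacing $(B,i,j,s,\Delta)$ by $(-B,j,i,-s,-\Delta)$, we have $s_l>0$ and
\[
n_-\left(B+s_lPP^T+\frac{\eps_l^2}{s_l}QQ^T\right)\ge i+1 .
\]
Since $PP^T$ and $QQ^T$ are positive definite, the $s_l$ stay away from $0$ and $\infty$. Let $s_0>0$ be a limit point. Then $B_{s_0}$ has at least $i+1$ nonpositive eigenvalues and at most $i$ negative ones. In particular, its kernel $\mathcal N$ is nonzero.

Let $C=PP^T-(\eps^2/s_0^2)QQ^T$, so that $B_{s_0+h}=B_{s_0}+hC+O(h^2)$. We claim that $z^TCz=0$ for some nonzero $z\in\mathcal N$. Otherwise $C$ is definite on $\mathcal N$, and we can choose the sign of $h$ so that $hC$ is negative definite there. Let $\mathcal N_-$ be the negative spectral subspace of $B_{s_0}$. For $z=z_0+z_1$ with $z_0\in\mathcal N$ and $z_1\in\mathcal N_-$, and for small $|h|$,
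\[
z^TB_{s_0+h}z\le-c_1\|z_1\|_2^2-c_1|h|\,\|z_0\|_2^2+c_2|h|\,\|z_1\|_2\|z\|_2+c_2h^2\|z\|_2^2 ,
\]
where $c_1,c_2>0$ do not depend on $z$ or $h$. For sufficiently small $|h|>0$ the right-hand side is negative for all $z\neq0$. Then $n_-(B_{s_0+h})\ge i+1$, contrary to (ii). This proves the claim. After scaling $z$, we have $B_{s_0}z=0$, and
\[
u=\frac{s_0}{\eps}P^Tz,\qquad v=Q^Tz
\]
are both unit vectors.

\emph{Step 3: deflation.} Define
\[
B'=B+E(\eps uv^T),\qquad P'=P(I-uu^T),\qquad Q'=Q(I-vv^T).
\]
Then $P'^Tz=0$ and $Q'^Tz=0$. Moreover, $E(\eps uv^T)z=E_{s_0}z$, so $B'z=0$. Expanding the products gives
\[
B'_s:=B'+sP'P'^T+\frac{\eps^2}{s}Q'Q'^T=B_s-\frac1s\,g_sg_s^T,\qquad g_s=sPu-\eps Qv .
\]
For $s\ne s_0$ we have $g_s^Tz=\eps(s-s_0)/s_0\ne0$, and hence $\R^N={\rm span}(z)\oplus g_s^\perp$. The matrix $B'_s$ annihilates $z$, and its quadratic form agrees with that of $B_s$ on $g_s^\perp$. Therefore $n_\pm(B'_s)\le n_\pm(B_s)$. So $B',P',Q'$ satisfy (ii) for $s\ne s_0$, and also for $s=s_0$ by passing to the limit.

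Since $B'$, $P'^T$ and $Q'^T$ all annihilate $z$, the induction hypothesis applies on $z^\perp$. It yields $\Delta'$ with $\|\Delta'\|_2\le\eps$ such that $B'+P'\Delta'Q'^T+Q'\Delta'^TP'^T$ obeys both inertia bounds. This matrix equals $B+E(\Delta)$ for
\[
\Delta=\eps uv^T+(I-uu^T)\Delta'(I-vv^T).
\]
The two terms have orthogonal column spaces and orthogonal row spaces, so $\|\Delta\|_2\le\eps$. $\square$

\begin{remark}{\rm
For $i=N-1$ and $j=N$, negating both statements gives Petersen's lemma \cite{Pet}: $B+E(\Delta)\prec0$ for all $\|\Delta\|_2\le\eps$ if and only if $B+E_s\prec0$ for some $s>0$. We need the two inertia bounds to be met by the same $\Delta$. The idea of extracting a balanced vector at an extremal scaling parameter, used in Step 2, also underlies the formulas for the real stability radius \cite{Qiu} and for the distance to a multiple eigenvalue \cite{Mal}. A related rank result for real perturbations of complex matrices is given in \cite{BRQ}.}
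\end{remark}

\section{The finite partial condition number of the ILS problem}\label{sec.3}

For a symmetric matrix $Z$ of order $k+1$, let
\[
K=\begin{bmatrix}J&A\\A^T&0\end{bmatrix},\qquad F=\begin{bmatrix}b&0\\0&L\end{bmatrix},\qquad B(Z)=\begin{bmatrix}K&F\\F^T&Z\end{bmatrix}.
\]
Direct multiplication verifies that
\begin{equation}\label{Z}
K^{-1}F=\begin{bmatrix}Jr&JAM^{-1}L\\x&-M^{-1}L\end{bmatrix},\qquad
Z(A,b):=F^TK^{-1}F=\begin{bmatrix}r^TJr&x^TL\\L^Tx&-L^TM^{-1}L\end{bmatrix}.
\end{equation}
From now on, the matrices in \eqref{E} are
\[
P=\begin{bmatrix}I_m\\0\\0\\0\end{bmatrix},\qquad Q=\begin{bmatrix}0&0\\\Psi I_n&0\\0&\beta\\0&0\end{bmatrix},
\]
with block rows of heights $m,n,1,k$. Adding $E(\Delta)$ to $B(Z)$ replaces $(A,b)$ by $(\wt A,\wt b)$. We denote the resulting leading block by $\wt K$. By \eqref{hay},
\begin{equation}\label{inK}
n_+(\wt K)=p+n_-(\wt M),\qquad n_-(\wt K)=q+n_+(\wt M).
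\end{equation}

Fix $\eps>0$. The leading block of $B(Z)+E_s$ is
\[
K_s=\begin{bmatrix}J+sI_m&A\\A^T&(\eps^2\Psi^2/s)I_n\end{bmatrix}.
\]
We call $s\ne0$ \emph{regular} if $K_s$ is nonsingular. For regular $s$, define
\begin{equation}\label{Zs}
Z_s=\begin{bmatrix}\varphi_s&y_s^T\\y_s&H_s\end{bmatrix}=F^TK_s^{-1}F-\frac{\eps^2\beta^2}{s}e_1e_1^T,\qquad d(s)=n_+(K_s)-p ,
\end{equation}
where $e_1$ is the first coordinate vector. These quantities come from a regularized form of \eqref{ils}. For $s\ne0,\pm1$, put
\[
J_s=(J+sI_m)^{-1},\qquad M_s=A^TJ_sA-\frac{\eps^2\Psi^2}{s}I_n .
\]
Such an $s$ is regular exactly when $M_s$ is nonsingular. With $x_s=M_s^{-1}A^TJ_sb$, block elimination then gives
\begin{gather}
\varphi_s=b^TJ_s(b-Ax_s)-\frac{\eps^2\beta^2}{s},\qquad y_s=L^Tx_s,\qquad H_s=-L^TM_s^{-1}L,\label{expl}\\
d(s)=n_+(J+sI_m)+n_-(M_s)-p .\label{d}
\end{gather}
For $-1<s<0$ we have $J_s\succeq J$, so $M_s\succ0$ and $d(s)=0$. In particular, the rational function $\det K_s$ is not identically zero, and all but finitely many $s$ are regular. Also $s\,d(s)\ge0$, because $s(K_s-K)\succ0$.

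We first find the range of admissible radii.

\begin{theorem}[\bf Distance to ill-posedness]\label{thm.rho}
For $\eps>0$, we have $\eps<\rho$ if and only if $d(s)=0$ for some regular $s>0$. Consequently, if $q\ge1$,
\begin{equation}\label{rho}
\rho^2=\frac1{\Psi^2}\sup_{0<s<1}s\,\lambda_{\min}(A^TJ_sA).
\end{equation}
\end{theorem}
\emph{Proof}. By \eqref{inK}, $\eps\ge\rho$ means that $n_-(\wt K)\le q+n-1$ for some $\|\Delta_1\|_2\le\eps$. Apply Theorem \ref{thm.inertia} to $K$ and the first $m+n$ rows of $P$ and $Q$, with $i=q+n-1$ and $j=m+n$. It follows that $\eps<\rho$ if and only if $n_-(K_s)\ge q+n$ for some $s>0$. Since $n_+(K_s)\ge p$ for $s>0$, this says that $s$ is regular and $d(s)=0$.

The set of such $s$ is open. If $q\ge1$, then \eqref{d} shows that it contains no $s>1$, and hence not $s=1$ either. For $0<s<1$ the condition is $M_s\succ0$, which gives \eqref{rho}. $\square$

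\medskip
We can now state the main result.

\begin{theorem}[\bf Spectral norm, finite radius]\label{thm.main}
Let $0<\eps<\rho$, and let $Z$ be a symmetric matrix of order $k+1$. There is a perturbation with $\|\Delta\|_2\le\eps$ and $Z(\wt A,\wt b)=Z$ if and only if
\begin{equation}\label{cond}
n_-\big(s(Z-Z_s)\big)\le|d(s)|\qquad\text{for every regular }s .
\end{equation}
Consequently, for every $L\in\R^{n\times k}$ and every norm $\|\cdot\|_\nu$,
\begin{equation}\label{main}
\omega(\eps)=\max\left\{\|y-L^Tx\|_\nu:\ Z=\begin{bmatrix}\varphi&y^T\\y&H\end{bmatrix}\text{ is symmetric and satisfies \eqref{cond}}\right\}.
\end{equation}
\end{theorem}
\emph{Proof}. Let $\|\Delta\|_2\le\eps$. Since $\wt M\succ0$, \eqref{hay} and \eqref{inK} give
\[
n_+(B(Z)+E(\Delta))=p+n_+(Z-Z(\wt A,\wt b)),\qquad n_-(B(Z)+E(\Delta))=q+n+n_-(Z-Z(\wt A,\wt b)).
\]
Thus $Z=Z(\wt A,\wt b)$ if and only if $B(Z)+E(\Delta)$ has at most $p$ positive and at most $q+n$ negative eigenvalues. By Theorem \ref{thm.inertia}, such a $\Delta$ exists if and only if
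\begin{equation}\label{big}
n_-(B(Z)+E_s)\le q+n\quad\text{for all }s>0,\qquad n_+(B(Z)+E_s)\le p\quad\text{for all }s<0 .
\end{equation}
The regular values are dense, so it is enough to impose \eqref{big} at those values. For regular $s$, the Schur complement of $K_s$ in $B(Z)+E_s$ is $Z-Z_s$. Moreover, $n_+(K_s)=p+d(s)$ and $n_-(K_s)=q+n-d(s)$. By \eqref{hay}, conditions \eqref{big} become
\[
n_-(Z-Z_s)\le d(s)\quad(s>0),\qquad n_+(Z-Z_s)\le-d(s)\quad(s<0).
\]
This is \eqref{cond}. Formula \eqref{main} follows by reading off the $(2,1)$ block in \eqref{Z}. $\square$

\medskip
Definition \ref{def} involves $m(n+1)$ unknowns, whereas \eqref{main} involves $(k+1)(k+2)/2$. Only the values of $s$ with $|d(s)|\le k$ impose a restriction. For $k=1$ the conditions can be written without eigenvalues.

\begin{corollary}\label{cor.k1}
Let $k=1$ and $0<\eps<\rho$. Then $\omega(\eps)$ is the largest value of $\|y-L^Tx\|_\nu$ over the triples $(\varphi,y,H)\in\R^3$ that satisfy the following for all regular $s$:
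\begin{enumerate}
\item[\rm(a)] if $d(s)=0$, then $s(\varphi-\varphi_s)\ge0$, $s(H-H_s)\ge0$ and $(y-y_s)^2\le(\varphi-\varphi_s)(H-H_s)$;
\item[\rm(b)] if $|d(s)|=1$, then $s(\varphi-\varphi_s)\ge0$ or $(y-y_s)^2\ge(\varphi-\varphi_s)(H-H_s)$.
\end{enumerate}
\end{corollary}
\emph{Proof}. Condition (a) says that the $2\times2$ matrix $s(Z-Z_s)$ is positive semidefinite. Condition (b) says that it is not negative definite. $\square$

\medskip
When $\nu=\infty$ and $k$ is arbitrary, $\omega(\eps)$ is obtained by applying Corollary \ref{cor.k1} to each column of $L$ and taking the largest value.

For the LLS problem, let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$. Then $\rho=\sigma_n/\Psi$, and \eqref{expl} and \eqref{d} specialize as follows.

\begin{corollary}
Let $J=I_m$ and $0<\eps<\sigma_n/\Psi$, and put $\mu_s=\eps^2\Psi^2(1+s)/s$. Then \eqref{main} holds, where for regular $s\ne-1$ we have $x_s=(A^TA-\mu_sI_n)^{-1}A^Tb$ and
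\[
Z_s=\begin{bmatrix}\dfrac{b^T(b-Ax_s)}{1+s}-\dfrac{\eps^2\beta^2}{s}&x_s^TL\\[2mm]L^Tx_s&-(1+s)L^T(A^TA-\mu_sI_n)^{-1}L\end{bmatrix}.
\]
Here $|d(s)|$ equals $\#\{i:\sigma_i^2<\mu_s\}$ for $s>0$, equals $0$ for $-1<s<0$, and equals $m-n$ for $s<-1$.
\end{corollary}

\begin{remark}{\rm
Theorem \ref{thm.inertia} allows arbitrary $P$ and $Q$. So criterion \eqref{big} also holds for $[\wt A,\wt b]=[A,b]+T_1\Delta T_2^T$ with fixed $T_1,T_2$, provided that $\wt M\succ0$ for all $\|\Delta\|_2\le\eps$. One replaces $I_m$ in $P$ by $T_1$, and $\diag(\Psi I_n,\beta)$ in $Q$ by $T_2$. This covers row and column weights, as well as rows or columns that are known exactly.}
\end{remark}

\section{Connections with the first-order partial condition number}\label{sec.4}

In this section we turn to the Frobenius norm and give a finite-radius version of \eqref{LW}. Put
\[
Z_*=Z(A,b),\qquad \Pi=[I_{m+n},0],\qquad V=\begin{bmatrix}-K^{-1}F\\I_{k+1}\end{bmatrix}.
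\]
For a symmetric $E$ such that $K+\Pi E\Pi^T$ is nonsingular, let $Z[E]$ be the negative of the Schur complement of this block in $B(0)+E$. Thus $Z[E(\Delta)]=Z(\wt A,\wt b)$ and $Z[E_s]=Z_s$. The congruence with $[\Pi^T,V]$ preserves the Schur complement and turns $B(0)$ into $\diag(K,-Z_*)$. Hence
\begin{equation}\label{expand}
Z[E]=Z_*-V^TEV+(\Pi EV)^T(K+\Pi E\Pi^T)^{-1}(\Pi EV).
\end{equation}
With $U=M^{-1}L$ and $\zeta=(\Psi^2\|x\|_2^2+\beta^2)^{1/2}$, \eqref{Z} gives
\[
W:=V^TPP^TV=\begin{bmatrix}\|r\|_2^2&r^TAU\\U^TA^Tr&U^TA^TAU\end{bmatrix},\qquad
X:=V^TQQ^TV=\begin{bmatrix}\zeta^2&-\Psi^2x^TU\\-\Psi^2U^Tx&\Psi^2U^TU\end{bmatrix}.
\]

We scale the augmented matrix as Bj\"orck \cite{Bj} did for the LLS problem. For $\theta>0$, let
\begin{gather*}
D=\diag\left(\theta I_m,\frac{\Psi^2}{\theta}I_n\right),\qquad \rho_\theta=\sigma_{\min}(D^{-1/2}KD^{-1/2}),\\
\chi_\theta=\left(\theta\|r\|_2^2+\frac{\zeta^2}{\theta}\right)^{1/2}\left\|L^TM^{-1}\left[\theta^{1/2}A^T,\ \Psi\theta^{-1/2}I_n\right]\right\|_2 .
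\end{gather*}
Then $\chi_\theta^2$ is the product of the norms of the two diagonal blocks of $\theta W+X/\theta$. Suppose that $Y$ is symmetric and $\|D^{-1/2}YD^{-1/2}\|_2\le\eta<\rho_\theta$. By Weyl's inequality,
\begin{equation}\label{weyl}
K+Y\text{ has the inertia of }K,\qquad \|D^{1/2}(K+Y)^{-1}D^{1/2}\|_2\le\frac1{\rho_\theta-\eta}.
\end{equation}
For $Y=\wt K-K$ one can take $\eta=\|\Delta\|_2$. So $\rho_\theta\le\rho$, by \eqref{inK}.

\begin{theorem}[\bf Frobenius norm]\label{thm.F}
\begin{enumerate}
\item[\rm(a)] For $0<\eps<\rho$ and every norm $\|\cdot\|_\nu$, we have $\omega(\eps/\sqrt2)\le\omega_F(\eps)\le\omega(\eps)$.
\item[\rm(b)] If $\nu=2$, $\beta>0$ and $0<\eps<\rho_\theta$, then
\[
\left|\omega_F(\eps)-\eps\,\kappa_{2ILS}\right|\le\frac{\eps^2\chi_\theta}{\rho_\theta-\eps}.
\]
\item[\rm(c)] If $q\ge1$, then $\sup_{\theta>0}\rho_\theta=\rho$. In that case {\rm(b)} is available for every $\eps<\rho$.
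\end{enumerate}
\end{theorem}
\emph{Proof}. (a) The upper bound follows from $\|\Delta\|_2\le\|\Delta\|_F$. For the lower bound, let $\|\Delta\|_2\le\eps/\sqrt2$ and put
\[
\wt x=x(\wt A,\wt b),\qquad w=J(\wt b-\wt A\wt x),\qquad z=[\Psi\wt x^T,-\beta]^T .
\]
The equations $Jw+\wt A\wt x=\wt b$ and $\wt A^Tw=0$ involve $\Delta$ only through $\Delta z$ and $\Delta^Tw$. Let $R_1$ and $R_2$ be the orthogonal projectors onto ${\rm span}(w,\Delta z)$ and ${\rm span}(z,\Delta^Tw)$. Replacing $\Delta$ by $R_1\Delta R_2$ changes neither $\Delta z$ nor $\Delta^Tw$, so it gives the same $\wt x$. This matrix has rank at most two and spectral norm at most $\eps/\sqrt2$. Its Frobenius norm is therefore at most $\eps$.

(b) Take $E=E(\Delta)$ in \eqref{expand}, with $\|\Delta\|_F\le\eps$, and consider the $(2,1)$ block. The term $-V^TEV$ gives the derivative of $L^Tx$ in the direction $\Delta$. By \cite[Theorem 3.2]{LW}, its largest Euclidean norm over the ball is $\eps\kappa_{2ILS}$. For any $f\in\R^{k+1}$,
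\[
\|D^{-1/2}\Pi EVf\|_2^2=\frac1\theta\|\Delta Q^TVf\|_2^2+\theta\|\Delta_1^TP^TVf\|_2^2\le\eps^2f^T(\theta W+X/\theta)f .
\]
Together with \eqref{weyl}, this bounds the norm of the $(2,1)$ block of the last term of \eqref{expand} by $\eps^2\chi_\theta/(\rho_\theta-\eps)$.

(c) Let $0<\eps<\rho$. By Theorem \ref{thm.rho} and its proof, $d(s)=0$ for some regular $s\in(0,1)$. Also $-s$ is regular and $d(-s)=0$. For $\theta=s/\eps$ we have $K_{\pm s}=K\pm\eps D$. Both matrices are nonsingular and have the same inertia, so $D^{-1/2}KD^{-1/2}$ has no eigenvalue in $[-\eps,\eps]$. Thus $\rho_\theta>\eps$. $\square$

\section{A two-parameter expression}\label{sec.5}

Keeping only the conditions with $d(s)=0$ in \eqref{cond} leads to a closed upper bound. We derive it and give conditions under which it is exact. For $\ell\in\R^n$ and $0<\eps<\rho$, let
\[
h(\ell)=\max_{\|\Delta\|_2\le\eps}\ell^T\big(x(\wt A,\wt b)-x\big).
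\]
Then $\omega(\eps)=\max\{h(Lv):\|v\|_{\nu^*}=1\}$, where $\|\cdot\|_{\nu^*}$ is the dual norm. We call a pair of regular values $s>0>t$ \emph{admissible} if $d(s)=d(t)=0$. The admissible pairs form an open set, which is nonempty by Theorem \ref{thm.rho}. Taking $L=\ell$ in \eqref{Zs}, we define
\begin{equation}\label{Phi}
\Phi_\ell(s,t)=\frac{y_s+y_t}{2}-\ell^Tx+\frac12\sqrt{(\varphi_t-\varphi_s)(H_t-H_s)} .
\end{equation}

\begin{theorem}\label{thm.two}
Let $0<\eps<\rho$ and $L=\ell\ne0$.
\begin{enumerate}
\item[\rm(a)] $h(\ell)\le\Phi_\ell(s,t)$ for every admissible pair.
\item[\rm(b)] Suppose that $b\ne0$ or $\beta>0$. If an admissible pair $(s,t)$ is a stationary point of $\Phi_\ell$, then $h(\ell)=\Phi_\ell(s,t)$.
\item[\rm(c)] Suppose that $r\ne0$ and $\beta>0$. Let $\theta>0$, $u=M^{-1}\ell$ and
\[
\gamma_\theta=\frac12\min\left\{\theta\left(\|r\|_2\|Au\|_2-|r^TAu|\right),\ \frac{\Psi}{\theta}\left(\zeta\|u\|_2-\Psi|x^Tu|\right)\right\}.
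\]
Then $\gamma_\theta>0$. If $\eps\le\gamma_\theta\rho_\theta/(12\chi_\theta)$, then an admissible stationary point exists, and $h(\ell)$ is the minimum of $\Phi_\ell$ over the admissible pairs.
\end{enumerate}
\end{theorem}
\emph{Proof}. (a) By Theorem \ref{thm.main}, $Z_s\preceq\wt Z\preceq Z_t$ for $\wt Z=Z(\wt A,\wt b)$. In particular, both factors under the root in \eqref{Phi} are nonnegative. Let $\lambda>0$ and $f_\pm=[1,\pm\lambda]^T$. Then
\begin{align*}
\ell^Tx(\wt A,\wt b)=\frac{f_+^T\wt Zf_+-f_-^T\wt Zf_-}{4\lambda}
&\le\Theta(s,t,\lambda):=\frac{f_+^TZ_tf_+-f_-^TZ_sf_-}{4\lambda}\\
&=\frac{y_s+y_t}{2}+\frac{\varphi_t-\varphi_s}{4\lambda}+\frac{\lambda(H_t-H_s)}{4}.
\end{align*}
The infimum of $\Theta$ over $\lambda$ is $\Phi_\ell(s,t)+\ell^Tx$.

(b) The matrices $K_t\prec K_s$ are nonsingular and have the same inertia. So every matrix on the segment joining them is nonsingular, and differentiating the inverse along the segment gives $K_t^{-1}\succ K_s^{-1}$. By \eqref{Zs}, $\varphi_t>\varphi_s$ and $H_t>H_s$. Hence $\Phi_\ell$ is smooth, and $\Theta$ is least at
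\[
\lambda=\left(\frac{\varphi_t-\varphi_s}{H_t-H_s}\right)^{1/2}.
\]
Fix this $\lambda$. Then $f_+^T(Z_t-Z_s)f_-=0$. The matrix $Z$ defined by $Zf_+=Z_tf_+$ and $Zf_-=Z_sf_-$ is therefore symmetric, and its off-diagonal entry is $\Theta(s,t,\lambda)$. It remains to show that $Z$ is attained. The vectors
\[
z_+=\begin{bmatrix}-K_t^{-1}Ff_+\\f_+\end{bmatrix},\qquad z_-=\begin{bmatrix}-K_s^{-1}Ff_-\\f_-\end{bmatrix}
\]
are independent and satisfy
\begin{equation}\label{null}
(B(Z)+E_t)z_+=0,\qquad (B(Z)+E_s)z_-=0 .
\end{equation}
Put $a_+=tP^Tz_+$, $a_-=sP^Tz_-$ and $v_\pm=Q^Tz_\pm$. Differentiating \eqref{Zs} gives
\[
f_-^T\frac{dZ_s}{ds}f_-=\frac{\eps^2\|v_-\|_2^2-\|a_-\|_2^2}{s^2},\qquad
f_+^T\frac{dZ_t}{dt}f_+=\frac{\eps^2\|v_+\|_2^2-\|a_+\|_2^2}{t^2}.
\]
Since $\partial\Theta/\partial\lambda=0$ and $\Phi_\ell$ is stationary, both expressions vanish. Moreover, \eqref{null} implies
\[
0=z_+^T(E_t-E_s)z_-=\frac{t-s}{st}\left(a_+^Ta_--\eps^2v_+^Tv_-\right).
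\]
Thus the Gram matrix of $a_+,a_-$ is $\eps^2$ times that of $v_+,v_-$. With $\dag$ denoting the Moore--Penrose inverse, the matrix
\begin{equation}\label{worst}
\Delta=[a_+,a_-]\,[v_+,v_-]^\dag
\end{equation}
therefore satisfies $\|\Delta\|_2\le\eps$, $\Delta v_\pm=a_\pm$ and $\Delta^Ta_\pm=\eps^2v_\pm$. It follows that $E(\Delta)z_+=E_tz_+$ and $E(\Delta)z_-=E_sz_-$. By \eqref{null}, $B(Z)+E(\Delta)$ has two independent null vectors. So its $2\times2$ Schur complement $Z-Z(\wt A,\wt b)$ is zero.

(c) If $Au$ were a multiple of $r$, then $\ell=A^TJAu=0$, because $A^TJr=0$. So $r$ and $Au$ are independent. Also $\zeta>\Psi\|x\|_2$. Hence $\gamma_\theta>0$. For all $\lambda>0$, the inequality between the arithmetic and geometric means gives
\begin{equation}\label{gam}
\frac{\theta f_\pm^TWf_\pm}{4\lambda}\ge\gamma_\theta,\qquad \frac{f_\pm^TXf_\pm}{4\lambda\theta}\ge\gamma_\theta .
\end{equation}
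Let $c=4\chi_\theta/\gamma_\theta$. Then $c\ge8$ and $\eps c\le\rho_\theta/3$. Consider the box
\[
s=\eps\theta\sigma,\qquad t=-\eps\theta\tau,\qquad \sigma,\tau\in[1/c,c].
\]
On this box $0\preceq K_s-K\preceq\eps cD$ and $0\preceq K-K_t\preceq\eps cD$. By \eqref{weyl}, all its pairs are admissible.

Write $S(\sigma)=\sigma\theta W+X/(\sigma\theta)$, so that $V^TE_sV=\eps S(\sigma)$. Since $E_s$ is diagonal and positive semidefinite,
\[
\|D^{-1/2}\Pi E_sVf\|_2^2\le\eps c\,f^TV^TE_sVf\qquad\text{for all }f\in\R^2 .
\]
The same holds for $-E_t$. As $\eps c/(\rho_\theta-\eps c)\le1/2$, \eqref{expand} and \eqref{weyl} yield
\[
\tfrac12\eps S(\sigma)\preceq Z_*-Z_s\preceq\tfrac32\eps S(\sigma),\qquad
\tfrac12\eps S(\tau)\preceq Z_t-Z_*\preceq\tfrac32\eps S(\tau).
\]
Now
\[
\Phi_\ell(s,t)=\min_{\lambda>0}\frac{f_+^T(Z_t-Z_*)f_++f_-^T(Z_*-Z_s)f_-}{4\lambda}.
\]
At $\sigma=\tau=1$ this is at most $\frac32\eps\chi_\theta$. On the boundary of the box, one of $\sigma,\tau$ equals $c$ or $1/c$, and \eqref{gam} gives $\Phi_\ell\ge\frac12\eps c\gamma_\theta=2\eps\chi_\theta$. Hence the minimum over the box is attained in the interior, at a stationary point. Parts (a) and (b) complete the proof. $\square$

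\medskip
For fixed $\theta$, the threshold in (c) is positive, continuous and homogeneous of degree zero in $\ell\ne0$. It therefore has a positive minimum $\eps_0$, and we obtain a statement for all $L$.

\begin{corollary}
If $r\ne0$, $\beta>0$ and $0<\eps\le\eps_0$, then for every $L$ and every norm $\|\cdot\|_\nu$,
\[
\omega(\eps)=\max_{\|v\|_{\nu^*}=1}\ \min_{(s,t)\ {\rm admissible}}\Phi_{Lv}(s,t).
\]
\end{corollary}

\begin{remark}{\rm
For $\nu=2$, any $\eps<\rho$ and any admissible pair with $s,t\ne\pm1$, part (a) and \eqref{expl} give
\[
\omega_F(\eps)\le\omega(\eps)\le\left\|L^T\left(\frac{x_s+x_t}{2}-x\right)\right\|_2+\frac12\sqrt{(\varphi_t-\varphi_s)\left\|L^T(M_s^{-1}-M_t^{-1})L\right\|_2}.
\]
Geometrically, each admissible pair provides an ellipsoid containing all perturbed solutions. Outer ellipsoids for uncertain linear systems were derived by multiplier methods in \cite{CE}. In the situation of part (b), the perturbation \eqref{worst} produces a solution on the boundary of the ellipsoid.}
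\end{remark}

\section{Examples}\label{sec.6}

Both examples are evaluated by hand. The first compares the finite error with the first-order estimate. The second shows that the conditions with $d(s)\ne0$ cannot be omitted from Theorem \ref{thm.main}.

\begin{example}{\rm
Let $\alpha\ge17$, $J=\diag(1,1,-1)$, $L=I_2$, $\Psi=\beta=1$, $\nu=2$, and
\[
A=\begin{bmatrix}1&0\\0&\alpha\\0&\sqrt{\alpha^2-\alpha}\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
Then $M=\diag(1,\alpha)$, $x=e_1$ and $r=0$, so \eqref{LW} gives $\kappa_{2ILS}=\sqrt{4-2/\alpha}<2$. For $s=1/(4\alpha)$,
\[
sA^TJ_sA=\diag\left(\frac{s}{1+s},\ \frac{s\left(\alpha-s(2\alpha^2-\alpha)\right)}{1-s^2}\right)\succeq\diag\left(\frac1{4\alpha+1},\frac18\right).
\]
By \eqref{rho}, $\rho\ge(4\alpha+1)^{-1/2}$. Take $\eps=\alpha^{-3/4}<\rho$ and change the $(3,1)$ entry of $A$ to $\eps$. The first component of the solution becomes $1/(1-\alpha\eps^2)$. Hence
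\[
\frac{\omega(\eps)}{\eps\kappa_{2ILS}}\ge\frac{\omega_F(\eps)}{\eps\kappa_{2ILS}}\ge\frac{\alpha^{1/4}}{2}\to\infty,\qquad\text{while}\qquad\frac{\eps}{\rho}\to0\qquad(\alpha\to\infty).
\]
So there are no absolute constants $c_1,c_2>0$ such that $\omega_F(\eps)\le c_1\eps\kappa_{2ILS}$ whenever $\eps\le c_2\rho$, even for $L=I_n$.}
\end{example}

\begin{example}{\rm
We use a rescaled form of the problem in \cite[Section 3.2]{Grcar1}. Let $0<\delta\le1$, $J=\diag(1,-1)$, $\Psi=1$, $\beta=0$, $\ell=-1$, and
\[
A=\frac1{\sqrt2}\begin{bmatrix}1+\delta\\1-\delta\end{bmatrix},\qquad b=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix}.
\]
Let $A_1,A_2$ be the rows of the coefficient matrix, and use the orthonormal coordinates $C_\pm=(A_1\pm A_2)/\sqrt2$. Then $M=2C_+C_-$ and $x=1/(2C_+)$, and the given data have $C_+=1$ and $C_-=\delta$. Thus $\rho=\delta$. For $\eps=\delta/2$,
\[
h(\ell)=\frac{\eps}{2(1+\eps)}\le\frac\delta4 .
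\]

Now consider the data $J\otimes I_2$, $A\otimes I_2$, $b\otimes e_1$ and $L=-e_1$. They have the same matrices $Z_s$, and $d(s)$ is doubled. So they have the same admissible pairs and the same function $\Phi_\ell$. By Theorem \ref{thm.rho}, $\eps$ is still below the distance to ill-posedness. Here $C_\pm$ are $2\times2$ blocks, and the solution is
\[
(C_-^TC_++C_+^TC_-)^{-1}C_-^Te_1 .
\]
Changing $C_-$ from $\delta I_2$ to $\delta I_2+\eps e_1e_2^T$ lowers its first component by
\[
\frac{\eps^2}{2(4\delta^2-\eps^2)}=\frac1{30}.
\]
The resulting matrix $Z$ satisfies all the conditions with $d(s)=0$ of the original problem. These conditions alone therefore permit an error of $1/30$, and $\inf\Phi_\ell\ge1/30$, while $h(\ell)\to0$ as $\delta\to0$. Condition (b) of Corollary \ref{cor.k1} thus changes the answer by an unbounded factor.}
\end{example}

\section{Conclusion}\label{sec.7}

We have determined the largest error of a linear function of the ILS solution under weighted spectral norm perturbations of $[A,b]$, for every radius below the distance to ill-posedness. The corresponding partial condition number of \cite{LW} is the slope of this error at radius zero. When the residual is nonzero, $b$ is perturbed and the radius is below an explicit threshold, the largest change in each direction is the minimum of a closed expression in two scalars. For the Frobenius norm, we have enclosed the error between its exact spectral norm values at the radii $\eps/\sqrt2$ and $\eps$, and we have supplied \eqref{LW} with an explicit remainder. Exact finite-radius results for Frobenius and componentwise perturbations are not obtained here.

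\end{document}
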